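# UNLIMITED SAMPLING OF GENERIC SPARSE SIGNALS WITH AN UNKNOWN KERNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bhandari, Krahmer and Raskar studied the recovery of $K$ spikes from modulo samples of their low-pass filtered version. Their motivation was calibration, where saturation corrupts the measured kernel, yet their theorem takes the kernel as known. We determine how many modulo samples are needed when it is not.

Consider $P$ periodic trains of $K$ real spikes, filtered by one unknown real kernel with at most $M$ harmonics. Each train is observed through only $2K+1$ uniform modulo samples. Assume that the kernel has at least $2K+1$ nonzero Fourier coefficients and does not repeat, up to sign, within a period. For all but finitely many sampling steps modulo the period, we prove that the kernel and almost every collection of spike trains are determined, up to a common gain and delay, **if and only if $P\ge 2M$**. At $P=2M$ there is exactly one more sample than there are unknowns. Neither an amplitude bound nor oversampling is required.

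For almost every kernel, we also find to within one the number of trains needed at each record length from $2K+1$ to $2M+1$. The results concern uniqueness and qualitative stability. We do not give an efficient algorithm.

**Index Terms**— Blind deconvolution, calibration, finite rate of innovation (FRI), identifiability, modulo sampling.

## 1. INTRODUCTION

### 1.1. Sampling Sparse Signals with a Known Kernel

A pulsed sensor records delayed and scaled copies of its pulse. Over $P$ pixels, receivers or shots, it sees

$$g_p(t)=\sum_{k=1}^{K}c_{p,k}\,\psi(t-t_{p,k}),\qquad p=1,\dots,P. \tag{1}$$

For periodic spike trains and a known kernel of matching bandwidth, $2K+1$ samples of $g_p$ determine its spikes [3].

To avoid saturation, unlimited sampling [2] reduces the input modulo $2\lambda$ before it is digitized. Bhandari, Krahmer and Raskar [1] applied this to (1). For a $\pi$-bandlimited kernel and an amplitude bound $\beta$, they unfold $N\ge 2K+1+7\beta/\lambda$ samples taken with step $T\le 1/(2\pi e)$, and then estimate the spikes.

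Later results replace the dynamic range by the number of folds [4], use several modulo channels [5], or determine a periodic bandlimited signal from a full period sampled above the Nyquist rate [6, 7]. Where these works recover spikes, the kernel is known.

### 1.2. Sampling Sparse Signals with an Unknown Kernel

In practice $\psi$ must be measured, and [1] shows with ultra-wideband and ultrasonic data that this measurement is prone to saturation. The pulse also drifts, which has prompted blind methods for time-of-flight imaging [8]. We ask: can the short modulo records taken during sensing calibrate the sensor by themselves?

Without folding, this is multichannel blind deconvolution. The cross-relation method [9], its off-grid version [10], and the theory of blind gain and phase calibration [11] use long output records or their Fourier coefficients.

The closest result is due to Mulleti, Lee and Eldar [12]. They identify coprime $K$-sparse filters on a grid using $2K^2$ Fourier measurements from each of two channels and $2K$ from the others. Recovering the kernel in addition requires that enough distinct frequencies be measured. Their guarantee is uniform over the filters, and their measurements come from designed linear filters.

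Our records contain $2K+1$ folded time samples of a signal with $2M+1$ Fourier coefficients, where $M$ may be far larger than $K$. No Fourier coefficient is observed. Moreover, with $\psi$ unknown, a single record cannot in general be unfolded. The folds, the kernel and the spikes must be determined together.

### 1.3. Our Contribution

After the common gain and delay are removed, the periodic model has

$$d=2KP+2M-1 \tag{2}$$

real unknowns. We prove the following for all but finitely many sampling steps modulo the period.

1) For every kernel satisfying the two conditions in the abstract, records of length $2K+1$ determine the kernel and almost all spike trains exactly when $P\ge2M$. Equivalently, the total number of samples must exceed $d$ (Theorem 2).
2) For almost every kernel, a similar count holds for records of lengths between $2K+1$ and $2M+1$. It is exact if one record has length $2K+1$, and sharp to within one record otherwise (Theorem 3).
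3) In the setting of 1), recovery is Lipschitz stable on bounded sets, with a constant that we do not quantify. For random spike trains with a density, the distribution of the records determines the kernel under Gaussian noise of any known variance (Section 3.5).

To our knowledge, the sufficiency statements are new even without folding. Unlike the guarantee in [1], they exclude a null set of signals and come with no fast algorithm.

Two ideas are borrowed. Step 1 of Proposition 1 adapts the classical tangency argument for secant varieties of curves (see Chiantini and Ciliberto [13]) to two different curves and an unknown translation. The count of records in Theorem 2 follows Sontag's principle that $r+1$ generic experiments identify a given value of $r$ analytic parameters [14]; see also [15].

## 2. MODULO SAMPLING OF FILTERED SPIKES

We scale time so that the period is $2\pi$. Only the periodization of a bandlimited kernel is then visible. It lies in the space $\mathcal T_M$ of real trigonometric polynomials

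$$\psi(t)=\sum_{|m|\le M}\hat\psi_m e^{\jmath mt}=\Psi(e^{\jmath t}).$$

The bound $M$ and the sparsity $K\ge1$ are known. The exact degree of $\psi$ need not be.

A *scene* $\theta=(c_k,t_k)_{k=1}^K\in\mathbb R^{2K}$ defines a periodic spike train $s_\theta$, and $\psi*s_\theta=\sum_kc_k\psi(\cdot-t_k)$. Put

$$G_N(\psi,\theta)=\big((\psi*s_\theta)(nT)\big)_{n=0}^{N-1},\qquad \Phi(\psi,\theta_1,\dots,\theta_P)=\big(G_{N_p}(\psi,\theta_p)\big)_{p=1}^P .$$

The data are $\mathcal M_\lambda(\Phi)$, where $\lambda>0$ is arbitrary and $\mathcal M_\lambda$ reduces each entry modulo $2\lambda$ to $[-\lambda,\lambda)$. The $p$-th block of the data is the $p$-th *record*.

For $a\neq0$ and $b\in\mathbb R$, the substitution

$$\tilde\psi=a\,\psi(\cdot-b),\qquad s_{\tilde\theta_p}=a^{-1}s_{\theta_p}(\cdot+b)\quad\text{for all }p \tag{3}$$

leaves $\Phi$ unchanged. We call such tuples *equivalent* and write $\tilde\psi\sim\psi$ for the kernels. A tuple is *identifiable* if every tuple in $\mathcal T_M\times\mathbb R^{2KP}$ with the same data is equivalent to it. Competing tuples are unrestricted: their spikes may be arbitrarily large, may coincide, or may vanish.

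**Definition.** Let $\Lambda=\{m:\hat\psi_m\ne0\}$. The kernel is *admissible* if $|\Lambda|\ge2K+1$ and the differences of elements of $\Lambda$ have greatest common divisor $1$. With $q=e^{\jmath T}$, the step $T$ is *regular* for $\psi$ if

- (R1) the numbers $q^m$, $|m|\le M$, are distinct, and
- (R2) no $x\in\mathbb C\setminus\{0\}$ and $|m|\le M$ satisfy $\Psi(x)=q^{-m}\Psi(qx)=q^{-2m}\Psi(q^2x)$.

Any kernel with $\hat\psi_m\neq0$ for $|m|\le K$ is admissible. If the greatest common divisor is $e>1$, then $\psi(\cdot+2\pi/e)=\pm\psi$, and individual spikes can be displaced unnoticed.

Throughout, steps are counted modulo $2\pi$, "almost every" refers to Lebesgue measure, and $\langle\cdot\rangle$ denotes linear span.

**Lemma 1.** *For an admissible kernel, all but finitely many steps are regular. A step satisfying (R1) is regular for almost every kernel.*

*Proof.* Fix $m$, and let $F(x)=x^{-m}\Psi(x)$, a nonconstant Laurent polynomial. With $y=qx$, a violation of (R2) reads
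$$F(y/q)=F(y)=F(qy).$$
By Chevalley's theorem [16], the set of complex $q\neq0$ for which a solution $y\ne0$ exists is constructible, hence finite or cofinite. Suppose it is cofinite. Take solutions with $q_i\to0$ and $y_i\to y_*\in\mathbb C\cup\{\infty\}$.

Suppose $y_*=0$. Let $F_0$ be the constant coefficient of $F$. Near $0$ we have $F(x)-F_0=\alpha x^k(1+o(1))$ with $\alpha\ne0$ and $k\ne0$. Then $F(q_iy_i)=F(y_i)$ forces $q_i^k\to1$, which is false. The case $y_*=\infty$ is symmetric.

For any other $y_*$, the function $F$ is bounded along both $q_iy_i\to0$ and $y_i/q_i\to\infty$. It is then constant, a contradiction. So (R2) fails for only finitely many steps, and the same is clearly true of (R1).

Now assume (R1). For fixed $m$ and $x$, a violation of (R2) means
$$\sum_l\hat\psi_lx^l(w_l-1)=\sum_l\hat\psi_lx^lw_l(w_l-1)=0,\qquad w_l=q^{l-m}.$$
These two linear conditions are independent, because the $w_l$ are distinct. As $x$ varies, the violating coefficient vectors form a constructible set of dimension at most $2M$ in $\mathbb C^{2M+1}$. A nonzero polynomial vanishes on this set. It remains nonzero on the real form $\mathcal T_M$, where its zero set is null. ∎

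We need two standard facts about analytic functions.

**Lemma 2.** *Let $r\ge1$. Each statement holds for all $t$ outside a discrete set.*

*(i) On a finite-dimensional space $V$ of real-analytic functions on $\mathbb R$, the map $f\mapsto(f(t),\dots,f^{(r-1)}(t))$ has rank $\min\{r,\dim V\}$.*

*(ii) If an analytic curve $\gamma$ in a finite-dimensional space spans $V$, and $B$ is any subspace, then*
$$\dim\big(B+\langle\gamma(t),\dots,\gamma^{(r-1)}(t)\rangle\big)=\min\{\dim B+r,\ \dim(B+V)\}.$$

*Proof.* The Wronskian of linearly independent analytic functions is not identically zero. Apply this to a basis of $V$ for (i), and to the coordinates of $\gamma$ in $(B+V)/B$ for (ii). ∎

**Lemma 3.** *Let $O\subset\mathbb R^{a}\times\mathbb R^{b}$ be open, let $H:O\to\mathbb R^L$ be analytic, and put $Z=H^{-1}(2\lambda\mathbb Z^L)$. If the projection of $Z$ to $\mathbb R^a$ is not null, then $Z$ contains the graph of an analytic map defined on a nonempty open set, with $H$ constant on this graph.*

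*Proof.* Each of the countably many level sets forming $Z$ is a countable union of analytic submanifolds [17]. One of these has a non-null projection. By Sard's theorem, the projection is a submersion at one of its points. Take a local right inverse there. ∎

The projection of $Z$ is $\sigma$-compact, hence measurable. Lemma 3 is the only place where folding enters the uniqueness proofs, which is why the dynamic range plays no role in them.

## 3. UNLIMITED SAMPLING WITH AN UNKNOWN KERNEL

For a fixed kernel, the unfolded records of length $2K+1$ sweep out a hypersurface. We first show that any small piece of this hypersurface determines the kernel, even after an unknown translation. We then count how many points on it are needed.

### 3.1. Rigidity of Short Records

**Proposition 1.** *Let $\psi$ be admissible, $T$ regular and $N=2K+1$. Let $\tilde\psi\in\mathcal T_M$ and $z\in\mathbb R^N$. Suppose a smooth map $\sigma$ on a nonempty open set $U\subset\mathbb R^{2K}$ satisfies*

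$$G_N(\tilde\psi,\sigma(\theta))=G_N(\psi,\theta)+z,\qquad\theta\in U. \tag{4}$$

*Then $z=0$ and $\tilde\psi=a\psi(\cdot-b)$ for some real $a\ne0$ and $b$. Moreover, $s_{\sigma(\theta)}=a^{-1}s_\theta(\cdot+b)$ for some $\theta\in U$.*

*Proof.* **Step 1: the pulses match one by one.** Let $\gamma(t)=(\psi(nT-t))_{n=0}^{N-1}$, and define $\tilde\gamma$ likewise. With $\sigma(\theta)=(\tilde c,\tilde t)$, equation (4) is

$$\sum_i\tilde c_i\tilde\gamma(\tilde t_i)=\sum_kc_k\gamma(t_k)+z. \tag{5}$$

The curve $\gamma$ spans $\mathbb R^N$. Indeed, if $\ell$ is orthogonal to it, then $\sum_n\ell_nx^n$ vanishes at the $|\Lambda|\ge N$ distinct points $q^m$, $m\in\Lambda$.

By repeated use of Lemma 2(ii), for each $k$ the analytic function
$$\det\big[\gamma(t_1),\gamma'(t_1),\dots,\gamma(t_K),\gamma'(t_K),\gamma''(t_k)\big]$$
is not identically zero. Shrink $U$ so that these determinants and all $c_k$ are nonzero. Put
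$$E=\langle\gamma(t_k):k\le K\rangle,\qquad L=E+\langle\gamma'(t_k):k\le K\rangle .$$

The derivative of the right side of (5) has rank $2K$ and range $L$. By the chain rule, $D\sigma$ is invertible, and the vectors $\tilde\gamma(\tilde t_i),\tilde\gamma'(\tilde t_i)$ form a basis of $L$. Shrink $U$ so that $\sigma$ is a diffeomorphism onto a box, and use $(\tilde c,\tilde t)$ as coordinates. Then $L$ does not depend on $\tilde c$.

Differentiating the relation $\gamma'(t_k)\in L$ gives
$$\frac{\partial t_k}{\partial\tilde c_i}\,\gamma''(t_k)\in L .$$
Since $\gamma''(t_k)\notin L$, the locations $t_k$ do not depend on $\tilde c$, and neither does $E$. Varying $\tilde c$ in (5) now shows that $E$ contains every $\tilde\gamma(\tilde t_i)$, and hence $z$. Thus, with smooth coefficients,
$$z=\sum_kb_k\gamma(t_k),\qquad\tilde\gamma(\tilde t_i)=\sum_ka_{ik}\gamma(t_k).$$

Return to the coordinates $\theta$ and differentiate with respect to $t_k$. Modulo $E$,
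$$b_k\gamma'(t_k)\equiv0,\qquad a_{ik}\gamma'(t_k)\equiv\frac{\partial\tilde t_i}{\partial t_k}\,\tilde\gamma'(\tilde t_i).$$
The vectors $\gamma'(t_k)$ are independent modulo $E$. Hence $z=0$, and each row of $(a_{ik})$ has at most one nonzero entry. This matrix is invertible, so for each $\theta\in U$, after relabeling,

$$\tilde c_k\tilde\gamma(\tilde t_k)=c_k\gamma(t_k),\qquad k=1,\dots,K. \tag{6}$$

**Step 2: the pulse curve is traced once.** Let $D\ge1$ be the degree of $\psi$. Consider the map of complex projective spaces
$$\Gamma:\mathbb P^1\to\mathbb P^{N-1},\qquad\Gamma(x)=[\Psi(x):\Psi(qx):\dots:\Psi(q^{N-1}x)],$$
so that $\Gamma(e^{-\jmath t})=[\gamma(t)]$. Call its image $C$.

After multiplication by $x^D$, the coordinates are polynomials of degree $2D$ with nonzero constant terms. By (R2) they have no common zero, so $\Gamma$ has degree $2D$.

Put $v_m=[1:q^m:\dots:q^{(N-1)m}]$ for $|m|\le M$. These points are distinct by (R1). Using (R2) again,

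$$\Gamma(0)=v_{-D},\qquad\Gamma(\infty)=v_D,\qquad\Gamma(x)\notin\{v_m:|m|\le M\}\ \text{ for }x\ne0,\infty. \tag{7}$$

By Lüroth's theorem [16], $\Gamma=\Gamma_0\circ\phi$, where $\Gamma_0:\mathbb P^1\to C$ is birational and $\phi$ is a rational function of some degree $e$. By (7), each of $0$ and $\infty$ is a whole fiber of $\phi$. After a Möbius change of parameter, we may therefore take $\phi(x)=x^e$.

Thus $\Gamma(\zeta x)=\Gamma(x)$ for a primitive $e$-th root of unity $\zeta$. Two tuples of polynomials without common zeros that define the same map differ by a constant factor. So $\Psi(\zeta x)$ is a constant multiple of $\Psi(x)$, and $e$ divides all differences of elements of $\Lambda$. Hence $e=1$, and $\Gamma$ is birational onto $C$.

**Step 3: the curve determines the kernel.** By (6), $\tilde\psi\ne0$. Let $\tilde D$ be its degree. The corresponding map $\tilde\Gamma$, with common factors cancelled, has degree at most $2\tilde D$. It sends $0$ to $v_{-\tilde D}$ and $\infty$ to $v_{\tilde D}$.

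By (6), its irreducible image contains infinitely many points of $C$, so it equals $C$. Now (7) gives $\tilde D=D$.

By Step 2, $\tilde\Gamma=\Gamma\circ R$ for a nonconstant rational function $R$. Comparing degrees gives $2D\deg R\le2D$. So $R$ is a Möbius map, and no common factor was cancelled. By (7), $R$ fixes $0$ and $\infty$. Therefore $R(x)=wx$, and
$$\tilde\Psi(x)=a\,\Psi(wx)$$
for some nonzero complex $a$ and $w$.

Both kernels are real, so $\overline{aw^D}=aw^{-D}$. This gives $|w|=1$ and then $a\in\mathbb R$. With $w=e^{-\jmath b}$ we obtain $\tilde\psi=a\psi(\cdot-b)$.

Finally, (6) now reads $a\tilde c_k\gamma(\tilde t_k+b)=c_k\gamma(t_k)$. All but finitely many points of $C$ have a single preimage under $\Gamma$. Choose $\theta\in U$ so that every $[\gamma(t_k)]$ is such a point. Then $\tilde t_k\equiv t_k-b$ modulo $2\pi$, and $\tilde c_k=c_k/a$. ∎

**Corollary 1.** *Let $\psi$ be admissible, $T$ regular and $N\ge2K+1$. Fix $\tilde\psi\in\mathcal T_M$. For almost every scene $\theta$:*

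*(i) if $\tilde\psi\not\sim\psi$, no pair $(\tilde\psi,\tilde\theta)$ has the same record as $(\psi,\theta)$;*

*(ii) if $(\psi,\tilde\theta)$ has the same record as $(\psi,\theta)$, then $s_{\tilde\theta}=s_\theta$.*

*Proof.* Keep the first $2K+1$ samples. If (i) fails on a non-null set, Lemma 3 yields (4), contradicting Proposition 1.

For (ii), argue in the same way on the open set $\{s_{\tilde\theta}\ne s_\theta\}$. By admissibility, $\psi=a\psi(\cdot-b)$ forces $a=1$ and $b\in2\pi\mathbb Z$. The last assertion of Proposition 1 then gives the contradiction. ∎

The null set in (i) depends on $\tilde\psi$, and there are uncountably many kernels to exclude. This is why several records are needed.

### 3.2. A Necessary Condition

The next lemma shows that each sample beyond the first $2K$ of a record removes one degree of freedom from the kernel.

**Lemma 4.** *Let $\psi$ be admissible and $2K\le N_p\le|\Lambda|$ for all $p$. For all but finitely many $T$ and almost all scenes,*
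$$\operatorname{rank}D\Phi(\psi,\theta_1,\dots,\theta_P)=\min\Big\{d,\ \sum_pN_p\Big\}.$$
*The rank is unchanged if variations of the kernel are restricted to a complement $A$ of $\langle\psi,\psi'\rangle$ in $\mathcal T_M$.*

*Proof.* By (3), variations of the kernel along $\psi$ and $\psi'$ can be reproduced by variations of the scenes. This proves the last claim. Since $\dim A=2M-1$, it also proves the upper bound.

For the lower bound, first replace the $N$ samples of a function $f$ by its derivatives $J_Nf=(f^{(n)}(0))_{n=0}^{N-1}$. If a scene has nonzero amplitudes, varying it produces the space
$$W=\langle\psi(\cdot-t_k),\psi'(\cdot-t_k):k\le K\rangle.$$
We claim that for any subspace $B\subset A$ and any $2K\le N\le|\Lambda|$, some such scene satisfies

$$\dim J_NW=2K,\qquad\dim J_N(B*s_\theta+W)=\min\{N,\ 2K+\dim B\}. \tag{8}$$

Take $t_1=0$ and $c_1=1$. The functions $\psi,\psi'$ are independent modulo $B$, and the translates of $\psi$ span a space of dimension $|\Lambda|\ge N$. By Lemma 2(ii), we can choose $t_2,\dots,t_K$ successively so that
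$$\dim W=2K,\qquad\dim(B+W)\ge\min\{N,2K+\dim B\}.$$
When $c_2=\dots=c_K=0$ we have $B*s_\theta=B$. The inequality therefore holds for $B*s_\theta+W$ when these amplitudes are small and nonzero. A common shift of the spikes translates both spaces, and Lemma 2(i) provides a shift for which (8) holds.

Put $B_0=A$. Choose $\theta_p$ by (8) with $B=B_{p-1}$ and $N=N_p$, and let
$$B_p=\{f\in B_{p-1}:J_{N_p}(f*s_{\theta_p})\in J_{N_p}W_p\}.$$
By (8),
$$\dim B_p=\max\{0,\ \dim B_{p-1}-(N_p-2K)\}.$$
The null space of the derivative on $A\times\mathbb R^{2KP}$ is isomorphic to $B_P$. This gives the claimed rank for the operators $J_{N_p}$.

The normalized forward differences $T^{-n}\Delta^nf(0)$ are obtained from the samples by an invertible linear map, and they tend to $f^{(n)}(0)$ as $T\to0$. So, at the chosen scenes, a minor of $D\Phi$ of the claimed size is nonzero for some small $T$. This minor is a trigonometric polynomial in $T$ and has finitely many zeros. For every other $T$, it is a nonzero analytic function of the scenes. ∎

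**Theorem 1** (Necessity). *Let $\psi$ be admissible, $2K\le N_p\le|\Lambda|$ and $\sum_pN_p\le d$. For all but finitely many $T$ and every $\lambda>0$, there is an open set of non-identifiable tuples that includes tuples with kernel $\psi$.*

*Proof.* By Lemma 4, $\Phi$ is a submersion at some tuple $x$ with kernel $\psi$. Its image therefore contains a ball of radius $2\delta$ about $\Phi(x)$. The image is also a cone, since the amplitudes can be scaled.

Take $\rho>2\lambda/\delta$ and any tuple $x'$ with $\|\Phi(x')-\Phi(x)\|<\delta$. Multiplying the amplitudes of $x'$ by $\rho$ gives a tuple with samples $\rho\Phi(x')$. The vector
$$\rho\Phi(x')+(2\lambda,0,\dots,0)$$
is also in the image. It has the same modulo samples, and it comes from an inequivalent tuple because the unfolded samples differ. ∎

In particular, records of length $2K$ fail in this sense for every $P$.

### 3.3. A Sharp Condition for Recovering the Kernel and the Spikes

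Using (3), we may assume that a competing kernel lies in one of the affine spaces
$$\mathcal N_0=\{1\},\qquad\mathcal N_D=\cos(Dt)+\mathcal T_{D-1}\quad(1\le D\le M).$$
A competitor with zero kernel can be replaced by the kernel $1$ with zero amplitudes. Each of these spaces has dimension at most $2M-1$. Among nonzero kernels, $\tilde\psi\not\sim\psi$ is an open condition, since $|a|=\|\tilde\psi\|_2/\|\psi\|_2$ in (3) and the delay ranges over a circle.

We can now prove the main result.

**Theorem 2** (Unlimited sampling with an unknown kernel). *Let $\psi\in\mathcal T_M$ be admissible, and let each of the $P$ records consist of $2K+1$ modulo samples. For all but finitely many steps $T$ and every $\lambda>0$, the tuple $(\psi,\theta_1,\dots,\theta_P)$ is identifiable for almost all scenes if and only if*

$$P\ge2M. \tag{9}$$

*Sufficiency holds at every regular step.*

*Proof.* If $P\le2M-1$, then $(2K+1)P\le d$, and Theorem 1 gives an open set of non-identifiable scenes.

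Let $P\ge2M$ and let $T$ be regular. Suppose that a non-null set of scenes $\vartheta=(\theta_1,\dots,\theta_P)$ admits a competitor with $\tilde\psi\not\sim\psi$. By Lemma 3, on some open set there are analytic maps $\tilde\psi(\vartheta)\in\mathcal N_D$ and $\tilde\theta_p(\vartheta)$, and constant vectors $z_p$, such that $\tilde\psi(\vartheta)\not\sim\psi$ and

$$G_{2K+1}\big(\tilde\psi(\vartheta),\tilde\theta_p(\vartheta)\big)=G_{2K+1}(\psi,\theta_p)+z_p,\qquad p=1,\dots,P. \tag{10}$$

Shrink the open set so that $\vartheta\mapsto\tilde\psi(\vartheta)$ has constant rank. A nonempty level set $\mathcal F$ of this map is then a submanifold of codimension at most $2M-1$.

At a point of $\mathcal F$, project its tangent space to each of the $P$ factors $\mathbb R^{2K}$. If no projection were onto, the tangent space would lie in a product of $P$ hyperplanes. Its codimension would then be at least $P\ge2M$, which is impossible.

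So for some $p$, the projection $\mathcal F\to\mathbb R^{2K}$ has a smooth local right inverse. Substituting it in the $p$-th equation of (10) gives (4) with a fixed kernel $\tilde\psi$. Proposition 1 yields $\tilde\psi\sim\psi$, a contradiction.

Thus, for almost all scenes, every competitor has $\tilde\psi\sim\psi$. After applying (3) we may take $\tilde\psi=\psi$. Corollary 1(ii) then determines each spike train. ∎

The regular steps depend only on $\psi$ and $M$. They include all sufficiently small steps, as well as steps far too large to satisfy the Nyquist criterion. No ambiguity by a constant multiple of $2\lambda$ remains.

### 3.4. Fewer and Longer Records

For almost every kernel, the number of records can be traded against their length.

**Theorem 3.** *Let $2K+1\le N_p\le2M+1$, with $N_P$ the smallest length. For all but finitely many $T$ and every $\lambda>0$, almost every tuple in $\mathcal T_M\times\mathbb R^{2KP}$ is identifiable if*

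$$\sum_{p=1}^{P-1}(N_p-2K)\ge2M-1, \tag{11}$$

*and only if*

$$\sum_{p=1}^{P}(N_p-2K)\ge2M. \tag{12}$$

*Proof.* Fix a kernel $\psi_0\in\mathcal N_M$ with all $2M+1$ coefficients nonzero. Theorem 1 applied to $\psi_0$ gives the necessity of (12).

Assume (11). By (3), it suffices to treat almost every tuple in $\mathcal N_M\times\mathbb R^{2KP}$. Write $x=(\psi,\theta_1,\dots,\theta_{P-1})$, and let $\Phi_0(x)$ collect the first $P-1$ unfolded records.

Apply Lemma 4 at $\psi_0$ with $A=\mathcal T_{M-1}$. For all but finitely many $T$, the derivative $D\Phi_0$ is injective at some $x$. By analyticity, it is injective on a dense open set. Fix such a $T$ that also satisfies (R1).

Suppose a non-null set of tuples admits a competitor with an inequivalent kernel. Lemma 3 gives a box of tuples on which the competitor $(\tilde x,\tilde\theta_P)$ is an analytic function of $(x,\theta_P)$, with kernel in some $\mathcal N_D$ and with constant offsets. We may assume that $D\Phi_0$ is injective on this box. Writing $\tilde\Phi_0$ for the sampling map on the competitor's space, we have
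$$\tilde\Phi_0(\tilde x)=\Phi_0(x)+z.$$

Differentiation in $x$ shows that $D\tilde\Phi_0$ has rank at least $\dim x\ge\dim\tilde x$, so it is injective. Differentiation in $\theta_P$ then shows that $\tilde x$, and with it $\tilde\psi$, does not depend on $\theta_P$.

By Lemma 1, we can fix $x$ in the box with $\psi$ admissible and $T$ regular. The first $2K+1$ samples of the last record now satisfy (4). Hence $\tilde\psi\sim\psi$, a contradiction. Finally, Corollary 1(ii) and Fubini's theorem determine the spike trains for almost every tuple. ∎

Conditions (11) and (12) coincide when $N_P=2K+1$. For example, if $M\ge2K$, three records of lengths $2K+M$, $2K+M-1$ and $2K+1$ suffice, again with exactly $d+1$ samples.

For a common length $N$, the least sufficient number of records satisfies
$$\Big\lceil\frac{2M}{N-2K}\Big\rceil\le P_{\min}\le1+\Big\lceil\frac{2M-1}{N-2K}\Big\rceil .$$

### 3.5. Noisy Records

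Let $\|v\|_\lambda$ be the Euclidean distance from $v$ to the nearest vector with entries in $2\lambda\mathbb Z$. Let $[x]$ be the set of tuples equivalent to $x$.

**Corollary 2** (Stability). *Let $\psi$ be admissible, $N_p=2K+1$ and $P\ge2M$. For all but finitely many $T$ and almost all scenes, the tuple $x$ has the following property. For each compact set $\mathcal C$ of tuples there is $\kappa<\infty$ with*
$$\operatorname{dist}(\tilde x,[x])\le\kappa\,\|\Phi(\tilde x)-\Phi(x)\|_\lambda,\qquad\tilde x\in\mathcal C.$$

*Proof.* By Theorem 2 and Lemma 4, we may assume that $x$ is identifiable and $D\Phi(x)$ has rank $d$. We may also assume that each scene has nonzero amplitudes and distinct locations.

If no $\kappa$ exists, take a convergent sequence in $\mathcal C$ along which the ratio of the two distances tends to infinity. Its limit $x_*$ has the same data as $x$, so $x_*\in[x]$. Thus $x_*$ arises from $x$ by (3), relabeling, and shifts of locations by multiples of $2\pi$. These operations preserve $\Phi$ and its rank.

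The rank never exceeds $d$ at a nonconstant kernel, so it equals $d$ near $x_*$. By the constant rank theorem, near $x_*$ the distance to the level set $[x]$ is at most a constant times $\|\Phi(\tilde x)-\Phi(x)\|$. Close to $x_*$ this norm equals $\|\Phi(\tilde x)-\Phi(x)\|_\lambda$, a contradiction. ∎

Consequently, if $x\in\mathcal C$ and the noisy data satisfy $\|y-\Phi(x)\|_\lambda\le\varepsilon$, any minimizer of $\|y-\Phi(\cdot)\|_\lambda$ over $\mathcal C$ lies within $2\kappa\varepsilon$ of $[x]$.

**Corollary 3** (Arbitrary noise level). *Let $\psi$ be admissible, $T$ regular and $N=2K+1$. Draw a scene from an unknown distribution with a density, and add independent Gaussian noise of known variance to each sample before folding. Among all kernels in $\mathcal T_M$ and all scene distributions, the distribution of the record determines $\psi$ up to gain and delay.*

*Proof.* View records as points of the torus $(\mathbb R/2\lambda\mathbb Z)^N$. The noise multiplies the Fourier coefficients of their distribution by known nonzero numbers, so the noiseless distribution is determined. If a kernel $\tilde\psi$ also produces it, then $\tilde\psi$ reproduces the records of a non-null set of scenes. Corollary 1(i) gives $\tilde\psi\sim\psi$. ∎

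### 3.6. A Worked Example

Take $K=M=1$, $T=2\pi/3$ and $\psi(t)=1+\mu\cos t$ with unknown $\mu>0$. Every nonzero unfolded record $g\in\mathbb R^3$ satisfies
$$Q(g):=\frac{3(g_0^2+g_1^2+g_2^2)}{(g_0+g_1+g_2)^2}=1+\frac{\mu^2}{2}.$$
So each kernel corresponds to a circular cone.

One modulo record cannot suffice, because every unfolding with nonzero sum is explained by some $\mu\ge0$. Two records $y_1,y_2$ must unfold onto the same cone:
$$Q(y_1+2\lambda n_1)=Q(y_2+2\lambda n_2),\qquad n_1,n_2\in\mathbb Z^3.$$
By Theorem 2, for almost all scenes this single equation determines all six integers.

## 4. CONCLUSION

For admissible periodic bandlimited kernels, generic spike trains and all but finitely many sampling steps, modulo records of length $2K+1$ determine both the kernel and the spikes exactly when the samples outnumber the unknowns. This count does not depend on the dynamic range.

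Several questions remain open. For longer records, we do not know whether (12) alone is sufficient, or whether Theorem 3 extends to every kernel with a full spectrum. The constant in Corollary 2 is not quantified, and it cannot be independent of the amplitude range. Finally, the estimator in Section 3.5 requires a non-convex search, and an efficient algorithm near the threshold (9) remains to be found.
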